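# The worst-case strength of mixed n-step MIR inequalities on corner relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed $n$-step MIR inequalities of Sanjeevi and Kianfar [Discrete Optimization 9 (2012) 216–235] have two size parameters: the number $k$ of rows that are mixed and the number $n$ of rounding steps. We ask by what factor an increase in either parameter can improve the bound given by one round of these cuts. We work on corner relaxations, with all integer combinations of tableau rows as base rows, and prove that this factor is always either at most 2 or unbounded. For $n=1$, mixing arbitrarily many rows instead of $k$ gains exactly $1+1/k$ in the worst case. In particular, these mixed MIR cuts together are at most twice as strong as the split closure. For $n,k\ge2$ the gain lies between $1+1/k$ and $1+1/(k-1)$. In contrast, one $(n+1)$-step cut can be arbitrarily stronger than all mixed $n$-step cuts. Likewise, one cut with two rows and two steps can be arbitrarily stronger than all cuts having one row or one step. Nevertheless, three rounds of split cuts approximate the whole family within an absolute constant. Two rounds do not.

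*Keywords:* Mixed $n$-step MIR; Mixing; Corner relaxation; Split closure; Strength of cutting planes

## 1. Introduction

When a family of cutting planes can be enlarged in several ways, it is useful to know which enlargements can pay off. In this paper we study this question for the cuts derived from the $n$-mixing set

$$Q^{k,n}=\Big\{(y^1,\dots,y^k,v)\in(\mathbb Z\times\mathbb Z_+^{n-1})^k\times\mathbb R_+:\ \sum_{j=1}^n\alpha_jy^i_j+v\ge\beta_i,\ i=1,\dots,k\Big\}.$$

The set $Q^{1,1}$ gives the mixed integer rounding (MIR) inequality [1]. Günlük and Pochet [2] increased the number of rows and obtained the mixed MIR inequalities. Dash and Günlük [3] and Kianfar and Fathi [4] increased the number of steps and obtained the 2-step and $n$-step MIR inequalities. Sanjeevi and Kianfar [5] combined the two constructions into the mixed $n$-step MIR inequalities and proved that they define facets or high-dimensional faces of $conv(Q^{k,n})$. Their experiments use $k\le 2$ and $n\le 2$. This raises the question of what is lost by stopping there, and whether rows can substitute for steps.

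Earlier theoretical comparisons of these cuts concern domination and rank. No $n$-step MIR function dominates another [4], and two-row mixing inequalities can be strengthened by lifting [6]. A mixed MIR inequality on $k$ rows has split rank at most $k$ [7], and its rank can grow at least logarithmically in $k$ [8]. Such results do not say how far apart the resulting bounds can be.

A separate line of work compares bounds directly, using the worst-case ratio of Goemans [9]. For two-row corner relaxations with continuous nonbasic variables, Basu et al. [10] showed that the split closure can be arbitrarily weak, whereas triangle cuts approximate the integer hull within a factor of 2. Awate et al. [11] improved this factor to 1.5. Averkov et al. [12] determined, for any fixed number of rows, how many facets a family of lattice-free sets needs in order to give a finite ratio. To our knowledge, no such analysis exists for mixing or for $n$-step MIR.

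We carry out this analysis for corner relaxations with any number of rows and with both integer and continuous nonbasic variables. The base rows are the integer combinations of the tableau rows. Let $M_{k,n}$ be the closure under all mixed inequalities with at most $k$ rows and $n$ steps, and let $P^j$ be the $j$th split closure, so that $M_{1,1}=P^1$. Let $\operatorname{gain}(\mathcal A,\mathcal B)$ be the worst-case ratio of the bound from closure $\mathcal A$ to the bound from closure $\mathcal B$, both measured from the LP optimum.

We first write the inequalities in the nonbasic variables (Section 3). We then show that rows have a sharply limited effect (Section 4):

$$\operatorname{gain}(M_{\infty,1},M_{k,1})=1+\frac1k,\qquad 1+\frac1k\le\operatorname{gain}(M_{\infty,n},M_{k,n})\le1+\frac1{k-1}\quad(k\ge2).$$

The exception is the second row, once a second step is allowed: $\operatorname{gain}(M_{2,2},M_{1,\infty}\cap M_{\infty,1})=\infty$. Thus the combination introduced in [5] can be arbitrarily stronger than its two ingredients used side by side.

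Next we analyze the inequalities on two rows (Section 5) and prove that no number of rows can replace a step: $\operatorname{gain}(M_{1,n+1},M_{\infty,n})=\infty$ for every $n$. This decides, for any two closures $M_{k,n}$, whether one approximates the other (Section 6).

Finally, we show that this infinite sequence of unbounded gaps disappears after a few rounds of ordinary split cuts (Section 7):

$$\operatorname{gain}(M_{\infty,\infty},P^3)\le130,\qquad \operatorname{gain}(M_{1,3},P^2)=\infty .$$

The inequalities of [5] and the precise definitions are given in Section 2.

## 2. Necessary background

Given $\alpha_1,\dots,\alpha_n>0$, put $\beta^{(0)}=\beta$ and $\beta^{(j)}=\beta^{(j-1)}-\alpha_j\lfloor\beta^{(j-1)}/\alpha_j\rfloor$. As in [4,5], every row is required to satisfy

$$\beta_i^{(n)}>0,\qquad \alpha_j\big\lceil\beta_i^{(j-1)}/\alpha_j\big\rceil\le\alpha_{j-1},\quad j=2,\dots,n. \tag{1}$$

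Order the rows by nondecreasing $\beta_i^{(n)}$, put $\beta_0^{(n)}=0$, and let

$$\phi^i=\prod_{l=1}^n\Big\lceil\frac{\beta_i^{(l-1)}}{\alpha_l}\Big\rceil-\sum_{j=1}^n\prod_{l=j+1}^n\Big\lceil\frac{\beta_i^{(l-1)}}{\alpha_l}\Big\rceil y^i_j .$$

By [5, Theorem 2], the *type I* and *type II* inequalities

$$v\ge\sum_{i=1}^k\big(\beta_i^{(n)}-\beta_{i-1}^{(n)}\big)\phi^i, \tag{2}$$

$$v\ge\sum_{i=1}^k\big(\beta_i^{(n)}-\beta_{i-1}^{(n)}\big)\phi^i+\big(\alpha_n-\beta_k^{(n)}\big)(\phi^1-1) \tag{3}$$

are valid for $Q^{k,n}$. A row with $\beta_i^{(n)}=\beta_{i-1}^{(n)}$ can be deleted without changing either inequality, so we assume that these remainders are distinct.

A *corner relaxation* is a set

$$X=\{x\in\mathbb R^d_+:\ \bar b-\bar Ax\in\mathbb Z^m,\ x_t\in\mathbb Z\text{ for }t\in I\}$$

with rational data. Here $x$ is the vector of nonbasic variables, the entries of $\bar b-\bar Ax$ are the basic variables, and $x=0$ is the LP vertex.

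An *integer form* is an affine function of $x$ that is an integer combination of the basic variables, the variables $x_t$, $t\in I$, and the constant 1. A *nonnegative form* is a linear function of $x$ with nonnegative coefficients and no constant term.

**Definition 1.** A *system* with $k$ rows and $n$ steps consists of parameters $\alpha_1=1$ and $\alpha_2,\dots,\alpha_n>0$, numbers $\beta_1,\dots,\beta_k\in(0,1)$ satisfying (1), and identities

$$y_1^i+\sum_{j=2}^n\alpha_jy_j^i+v-s_i=\beta_i,\qquad i=1,\dots,k, \tag{4}$$

that hold for all $x\in\mathbb R^d$. Each $y^i_1$ is an integer form, each $y^i_j$ with $j\ge2$ is a nonnegative integer combination of the $x_t$, $t\in I$, and $v,s_1,\dots,s_k$ are nonnegative forms.

A system maps $X$ into $Q^{k,n}$, so (2) and (3) become cuts for $X$. Applying the procedure of [5, Section 5] with $\alpha_1=1$ to integer combinations of tableau rows produces such a system. Definition 1 allows every choice of multipliers and parameters, and every way of distributing the coefficients among the forms.

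For $k,n\in\{1,2,\dots,\infty\}$, let $M_{k,n}$ be the set of $x\ge0$ that satisfy (2) and (3) for all systems with at most $k$ rows and at most $n$ steps. The split closures [13] are defined by $P^0=\mathbb R^d_+$ and

$$P^{j+1}=\bigcap_{\psi}\overline{conv}\{x\in P^j:\ \psi(x)\le0\text{ or }\psi(x)\ge1\},$$

where $\psi$ runs over the integer forms. The split cuts of $P^0$ are the MIR cuts $v/\beta+s/(1-\beta)\ge1$ of the integer forms $\beta-v+s$. Hence $M_{1,1}=P^1$.

For two closures $\mathcal A$ and $\mathcal B$, define

$$\operatorname{gain}(\mathcal A,\mathcal B)=\inf\{\lambda\ge1:\ \lambda\mathcal B\subseteq\mathcal A\text{ for every corner relaxation}\}.$$

If $\lambda\mathcal B\subseteq\mathcal A$, then for every nonnegative vector of reduced costs, $\mathcal A$ raises the LP bound at most $\lambda$ times as much as $\mathcal B$ does.

## 3. Mixed n-step MIR inequalities in the nonbasic variables

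Consider one row of a system and drop its index. Define the numbers

$$\epsilon=1-\beta,\quad \rho_j=\beta^{(j)},\quad \tau_j=\lceil\beta^{(j-1)}/\alpha_j\rceil,\quad T_j=\tau_1\cdots\tau_j,\quad u_j=\alpha_jT_j,$$

$$g_j=\alpha_j-\tau_{j+1}\alpha_{j+1}\ \ (j<n),\qquad e_j=\sum_{l=2}^j(\tau_l-1)\Big(\frac1{T_l}-\alpha_l\Big),$$

and the forms

$$\phi_1=1-y_1,\quad\phi_j=\tau_j\phi_{j-1}-y_j,\quad V_j=v+\sum_{l>j}\alpha_ly_l,\quad N_j=s+\sum_{l=2}^j\Big(\frac1{T_l}-\alpha_l\Big)y_l .$$

Note that $\tau_1=1$ and that each $\phi_j$ is an integer form. We write $T,u,e,N,\phi$ for $T_n,u_n,e_n,N_n,\phi_n$, and add the row as a superscript when needed. This $\phi$ is the function in (2) and (3).

**Lemma 2.** *We have $1=u_1\ge\dots\ge u_n>0$, and $V_j$ and $N_j$ are nonnegative forms. Moreover, $0\le g_j<\alpha_j-\rho_j$, $\sum_{j<n}g_j<\epsilon$, and $\beta\ge(T-1)\alpha_n+\rho_n$. For $j=1,\dots,n$,*

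$$\phi_j=T_j(\epsilon+V_j-N_j), \tag{5}$$

$$V_j=\rho_j+s+\sum_{l<j}g_l(\phi_l-1)+\alpha_j(\phi_j-1), \tag{6}$$

$$e_j=\epsilon+\rho_j-1/T_j\ \ge0. \tag{7}$$

**Proof.** See Appendix. □

By (5), the $n$-step MIR inequality $v\ge\rho_n\phi$ of the row is equivalent to

$$W:=N+\kappa v\ge\epsilon,\qquad\text{where }\kappa=\frac1{\rho_nT}-1. \tag{8}$$

Since $\rho_nT\le\beta$, we have $\kappa\ge\epsilon$.

**Lemma 3.** *A point $x\ge0$ that satisfies all one-row type I inequalities with at most $n$ steps belongs to $M_{1,n}$.*

**Proof.** See Appendix. □

Now consider all rows of a system. For $i=1,\dots,k$, put $\theta_i=\beta_i^{(n)}/\alpha_n\in(0,1)$ and

$$S_i=v/\alpha_n+1-\theta_i-\phi^i .$$

By (5) and (7), $S_i=\ell_i-c_i$, where

$$\ell_i=(1-u^i)\frac v{\alpha_n}+T^iN^i,\qquad c_i=T^i\epsilon^i+\theta_i-1=T^ie^i+\theta_i(1-u^i). \tag{9}$$

Thus $\ell_i$ is a nonnegative form and $c_i\ge0$. We add an index 0 with $\theta_0=0$, $c_0=0$ and $S_0=\ell_0=v/\alpha_n$.

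Regard the $\theta_i$ as points of the circle $\mathbb R/\mathbb Z$, in the spirit of the cycle inequalities of [14]. For a nonempty $J\subseteq\{0,\dots,k\}$ and $i\in J$, let $\gamma_i^J$ be the length of the arc to $\theta_i$ from the preceding point of $J$. This length is 1 if $|J|=1$. Put $\gamma^J_i=0$ for $i\notin J$, and let

$$G(J)=\sum_{i<i'}\gamma_i^J\gamma_{i'}^J=\frac12\Big(1-\sum_i(\gamma_i^J)^2\Big).$$

**Lemma 4.** *Consider the inequality*

$$\sum_{i\in J}\gamma_i^JS_i\ge G(J). \tag{10}$$

*If $0\in J$, it is the type I inequality of the rows $J\setminus\{0\}$ (read as $v\ge0$ if $J=\{0\}$). If $0\notin J$, it is the type II inequality of the rows $J$.*

**Proof.** See Appendix. □

In particular, every cut has nonnegative coefficients. Hence $x\in M_{k,n}$ and $x'\ge x$ imply $x'\in M_{k,n}$.

## 4. The gain from additional rows

We show that the left-hand side of (10) is an average of left-hand sides on few indices, and that little is lost on the right-hand side. The small index sets are drawn by systematic sampling [15], with sampling weights obtained from a fixed point argument.

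**Lemma 5.** *Let $K$ index finitely many distinct points of the circle, and let $p\ge1$ be an integer. There is a random nonempty set $J\subseteq K$ with $|J|\le p$ such that*

$$\mathbb E\,\gamma_i^J=\gamma_i^K\ \ (i\in K),\qquad \mathbb E\,G(J)\ge(1-1/p)\,G(K).$$

**Proof.** Relabel the points as $0\le\theta_1<\dots<\theta_r<1$ and write $\gamma_i=\gamma^K_i$. Given $\nu$ in the standard simplex of $\mathbb R^r$, divide $[0,p)$ into consecutive half-open intervals $I_1,\dots,I_r$ of lengths $p\nu_1,\dots,p\nu_r$. Define a nondecreasing function $F$ by $F=\theta_i$ on $I_i$ and $F(t+p)=F(t)+1$. Let

$$D(t)=F(t)-F(t-1)\in[0,1].$$

Draw $t$ uniformly from $[0,1)$. Let $J$ be the set of $i$ such that $I_i$ contains one of the samples $t,t+1,\dots,t+p-1$. Then $D$ equals $\gamma_i^J$ at the first sample in $I_i$ and vanishes at the other samples in $I_i$. Therefore

$$\mathbb E\,\gamma^J_i=\int_{I_i}D=:\Phi_i(\nu),\qquad \mathbb E\sum_i(\gamma_i^J)^2=\int_0^pD^2 .$$

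The functions $\Phi_i$ are continuous and sum to 1, and $\Phi_i(\nu)=0$ when $\nu_i=0$. Hence every $\nu$ has an index $i$ in its support with $\Phi_i(\nu)\ge\gamma_i$. By the Knaster–Kuratowski–Mazurkiewicz lemma [16], the closed sets $\{\Phi_i\ge\gamma_i\}$ have a common point $\nu$. Fix this point. Since $\sum_i\gamma_i=1$, it satisfies $\Phi_i(\nu)=\gamma_i$ for all $i$, which is the first claim.

Let $H(t)=\int_{t-1}^tF$. Then $H'=D$ almost everywhere, so $H$ increases by $\gamma_i$ across $I_i$. Consequently, there is a constant $C$ such that $R=F-H-C$ decreases from $\gamma_i$ to 0 across each $I_i$, with $R'=-D$ there. As $R\ge0$ and $D\le1$,

$$\int_0^pR\ \ge\ \int_0^pRD=\frac12\sum_i\gamma_i^2 .$$

On the other hand,

$$pC+\int_0^pR=\int_0^1\!\!\int_0^p\big(F(t)-F(t-a)\big)\,dt\,da=\int_0^1a\,da=\frac12 .$$

It follows that $C\le G(K)/p$.

The function $\int_{t-1}^tF^2-H(t)^2$ is the variance of $F$ on $[t-1,t]$, so it has period $p$. Its derivative is $D\,(2F-2H-D)$. Integrating over a period and using $\int_0^pD=1$, we get

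$$\int_0^pD^2=2\int_0^p(R+C)D=\sum_i\gamma_i^2+2C .$$

Thus $\mathbb E\,G(J)=G(K)-C\ge(1-1/p)G(K)$. □

**Corollary 6.** *Let $p\ge2$, and suppose that $x\ge0$ satisfies (10) for all index sets $J$ of a system with $|J|\le p$. Then $\frac p{p-1}x$ satisfies (10) for all index sets of that system.*

**Proof.** Let $K$ be an index set. Taking the expectation of (10) over the random set of Lemma 5 gives

$$\sum_i\gamma^K_i\ell_i(x)\ge\sum_i\gamma^K_ic_i+\Big(1-\frac1p\Big)G(K)\ge\Big(1-\frac1p\Big)\Big(\sum_i\gamma^K_ic_i+G(K)\Big).\qquad\square$$

**Theorem 7.** *For every $k\ge1$, $\operatorname{gain}(M_{\infty,1},M_{k,1})=1+1/k$. For $k\ge2$ and $2\le n\le\infty$,*

$$1+\frac1k\le\operatorname{gain}(M_{\infty,n},M_{k,n})\le1+\frac1{k-1}.$$

**Proof.** Corollary 6 with $p=k$ gives the upper bound for $n\ge2$.

For $n=1$ we can take $p=k+1$. Here $S_i=s_i$ and $\theta_i=\beta_i$ for $i\ge1$. A set $J$ of size $k+1$ that contains 0 involves only $k$ rows. If $0\notin J$, let $i_0=\min J$ and form the system

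$$(y_1^i-y_1^{i_0})+s_{i_0}-s_i=\beta_i-\beta_{i_0},\qquad i\in J\setminus\{i_0\}.$$

Rotating the circle does not change arc lengths, so the type I inequality of these $k$ rows is (10).

For the lower bounds, take continuous variables $x_0,\dots,x_{r-1}$ and the basic variables $i/r-x_0+x_i$, $i=1,\dots,r-1$. Mixing all these rows with $v=x_0$ gives the cut

$$\frac1r\sum_ix_i\ge\frac12\Big(1-\frac1r\Big).$$

Let $\sigma=k/(2k+2)$ and $x^*=(\sigma,\dots,\sigma)$. We show that $x^*\in M_{k,\infty}$. Letting $r\to\infty$ then gives both lower bounds.

Consider a system with at most $k$ rows. The coefficients of any integer form are integers that sum to zero, so $\phi^i(x^*)=\phi^i(0)=T^i(1-\beta_i)$. Since $\beta_i\notin\mathbb Z$, the form $y^i_1$ is not constant, and so it has a coefficient at most $-1$. All $y^i_j$ with $j\ge2$ vanish. By (4), $v$ has a coefficient at least 1, and hence $v(x^*)\ge\sigma$.

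It remains to bound the right-hand sides of (2) and (3) by $\sigma$. We use that, for $0=t_0\le t_1\le\dots\le t_k\le t_{k+1}=1$,

$$\sum_{i=1}^k(t_i-t_{i-1})(1-t_i)=\frac12\Big(1-\sum_{i=1}^{k+1}(t_i-t_{i-1})^2\Big)\le\sigma. \tag{11}$$

If $\alpha_n>1/2$, then $T^i=1$ and $\beta_i^{(n)}=\beta_i$ for all $i$. So (11) applies directly, and the last term of (3) is negative.

Now let $\alpha_n\le1/2$ and put $h_i=\alpha_n\phi^i(x^*)$. By Lemma 2,

$$h_i\le u^i\big(1-u^i+\alpha_n(1-\theta_i)\big)\le\tfrac12\big(1-\tfrac12\theta_i\big). \tag{12}$$

The second inequality is linear in $\theta_i$, so it suffices to check it at the endpoints. At $\theta_i=1$ it reads $u^i(1-u^i)\le1/4$. At $\theta_i=0$ it holds because either $u^i=\alpha_n\le1/2$ or $\alpha_n\le u^i/2$.

The right-hand side of (2) is $\sum_i(\theta_i-\theta_{i-1})h_i$. By (12), and by (11) with $t_i=\theta_i/2$, it is at most $\sigma$. For $k=1$, Lemma 3 now completes the proof.

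For $k\ge2$, note that (12) gives $h_i\le\frac14+\frac14(1-\theta_i)$ and $h_1-\alpha_n\le\frac14$. So the right-hand side of (3) is at most $\frac14+\frac14\sigma$. This is at most $\sigma$ because $\sigma\ge1/3$. □

**Remark 1.** Lemmas 4 and 5 do not use the corner structure. Suppose a point with $v\ge0$ satisfies all inequalities (2) and (3) on at most $k$ rows of an $n$-mixing set. Then it violates none of the remaining ones by more than $\alpha_n/(2k)$. □

The case $k=1$, $n\ge2$ is missing from Theorem 7 because the gain is infinite there.

**Theorem 8.** $\operatorname{gain}(M_{2,2},\,M_{1,\infty}\cap M_{\infty,1})=\infty$.

**Proof.** Let $r\ge3$ be an integer. Take nonbasic variables $v,s_1,s_2\in\mathbb R_+$ and $z\in\mathbb Z_+$, and basic variables $y',y''$ defined by

$$y'+v-s_1=r^{-3},\qquad y''+r^{-2}z+v-s_2=1-r^{-4}.$$

Let $x^*$ be the point $(v,s_1,s_2,z)=(r^{-3},r^{-1},2r^{-4},r^2)$.

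The two equations form a system with $\alpha=(1,r^{-2})$. For this system,

$$\theta_1=r^{-1},\quad\theta_2=1-r^{-2},\quad\ell_0=r^2v,\quad\ell_1=(r^2-1)v+s_1,\quad\ell_2=r^2s_2 .$$

For $J=\{0,1,2\}$ the arc lengths are $\gamma_0=r^{-2}$, $\gamma_1=r^{-1}$ and $\gamma_2\ge1/2$. Thus $\sum_i\gamma_i\ell_i(x^*)\le5r^{-2}$, whereas $G(J)\ge1/(2r)$. So $\lambda x^*\in M_{2,2}$ requires $\lambda\ge r/10$.

We claim that $x^*\in M_{1,\infty}$. Then $2x^*\in M_{1,\infty}\cap M_{\infty,1}$ by Theorem 7, and the result follows.

In a one-row system, $y_1$ equals $ay'+a'y''$ plus an integer combination of $z$ and 1, for some integers $a,a'$. The cuts of the system hold at every nonnegative point at which $z$ and $ay'+a'y''$ are integers. As the cuts have nonnegative coefficients, it suffices to find such a point below $x^*$.

Write $a'/r^2=b/D$ in lowest terms, so that $1\le D\le r^2$. Then

$$ay'+a'y''=a'+\frac{\psi-bz}D,\qquad\psi=Da\,(r^{-3}-v+s_1)+br^2(s_2-v-r^{-4}).$$

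We can make $\psi$ an integer by using one continuous variable and leaving the other two at zero:

- if $|Da|\ge r$, some $s_1\in[0,1/r]$ works;
- if $b=0$, take $v=r^{-3}$;
- otherwise, take $s_2=r^{-4}-Da\,r^{-5}/b\in[0,2r^{-4}]$.

Finally, choose $z\in\{0,\dots,D-1\}$ with $bz\equiv\psi\pmod D$. □

## 5. Inequalities on two rows

By Corollary 6, up to a factor of 2 it suffices to study (10) for $|J|\le2$. Apart from the one-row cuts, this leaves the type II inequalities on two rows.

Name the two rows $A$ and $B$ so that $\delta=(\theta_B-\theta_A)\bmod1$ lies in $(0,1/2]$. Dividing (10) by $\delta(1-\delta)$ gives

$$w:=\frac{\ell_A}\delta+\frac{\ell_B}{1-\delta}\ \ge\ 1+\chi,\qquad\text{where }\chi=\frac{c_A}\delta+\frac{c_B}{1-\delta}. \tag{13}$$

We call the pair *critical* if $\chi<1/4$ and $u^A>1/2$.

**Lemma 9.** *Consider a pair of rows of a system with $n$ steps.*

(a) *If the pair is not critical, then $w\ge(1+\chi)/5$ on $M_{1,n}$.*

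(b) *If the pair is critical, then $R=T^A/T^B$ is an integer, and $w\ge1/(2R)$ on $P^1$.*

(c) *If the pair is critical, then $w\ge3/4$ on $P^2$.*

**Proof.** (a) On $M_{1,n}$ we have $S_A,S_B\ge0$, so $w\ge\chi$. This suffices if $\chi\ge1/4$.

Otherwise $u^A\le1/2$ and $c_A<\delta/4$. By (9), $\ell_0\le2\ell_A$ and $\theta_A\le2c_A<\delta/2$. Hence $\theta_B=\theta_A+\delta\in[\delta,3\delta/2]$, and so $1-\theta_B\ge(1-\delta)/2$. The type I inequality of row $B$ now gives

$$1\le\frac{\ell_0}{\theta_B}+\frac{\ell_B}{1-\theta_B}\le2w,$$

and $1/2\ge(1+\chi)/5$.

For (b) and (c), assume that the pair is critical, so $c_A<\delta/4$ and $c_B<1/4$. We first show that

$$T^B\text{ divides }T^A\quad\text{and}\quad e^B\le e^A. \tag{14}$$

This is clear if the two rows have the same sequence $(\tau_l)$. Otherwise, let $j$ be the first index at which the sequences differ, and consider the row with the smaller $\tau_j$. The other row has $u_j\le1$, so this row has $u_l\le\tau_j/(\tau_j+1)$ for all $l\ge j$. By (9), it also satisfies

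$$\frac14>Te\ge(\tau_l-1)(1-u_l)\quad\text{for all }l.$$

Taking $l=j$ forces $\tau_j=1$. Then $u_l\le1/2$, and therefore $\tau_l=1$, for all $l\ge j$. Since $u^A>1/2$, this row is $B$. So $T^B=T^A_{j-1}$ and $e^B=e^A_{j-1}$, which proves (14).

(b) By (5), the integer form $\phi^A-R\phi^B$ equals

$$T^A(\epsilon^A-\epsilon^B)+T^AN^B-T^AN^A .$$

By (7), its constant term is congruent modulo 1 to $u^A(\theta_B-\theta_A)+T^A(e^A-e^B)$, and hence to

$$\delta'=u^A\delta+T^A(e^A-e^B)+\begin{cases}0&\text{if }\theta_B>\theta_A,\\ 1-u^A&\text{if }\theta_B<\theta_A.\end{cases}$$

In the second case $\theta_A>1/2$. In both cases, (9) and (14) give

$$\delta/2\le\delta'\le\delta+2c_A\le3\delta/2,$$

and so $1-\delta'\ge(1-\delta)/2$. The corresponding split cut yields, on $P^1$,

$$1\le\frac{T^AN^A}{\delta'}+\frac{T^AN^B}{1-\delta'}\le\frac{2\ell_A}\delta+\frac{2R\ell_B}{1-\delta}\le2Rw .$$

(c) For row $B$, identity (7) gives

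$$S_B+\frac{e^B}{\alpha_n}=\frac{T^Bv+T^B\epsilon^B-1}{u^B}-(\phi^B-1).$$

If $x\ge0$ and $\phi^B\ge1$, the right-hand side is nonnegative by (5) and $u^B\le1$. If $x\ge0$ and $\phi^B\le0$, then $S_B\ge0$ by its definition. Therefore, on $P^1$,

$$S_B\ge-\frac{e^B}{\alpha_n}\ge-\frac{T^Ae^A}{u^A}\ge-2c_A .$$

Also $S_A\ge-c_A$. Since $S_A-S_B-\delta$ is an integer form, we can split $P^1$ on it.

- If $S_A-S_B\ge\delta$, then $\ell_A=S_A+c_A\ge\delta-c_A\ge\frac34\delta$.
- If $S_A-S_B\le\delta-1$, then $\ell_B\ge S_B\ge1-\delta-c_A\ge\frac34(1-\delta)$.

In both cases $w\ge3/4$. □

## 6. The gain from additional steps

Fix $n\ge1$ and $\eta\in(0,1)$. Consider the corner relaxation with nonbasic variables $z_1,\dots,z_n\in\mathbb Z_+$ and $x^+,x^-\in\mathbb R_+$, and one basic variable $y$ given by

$$y+\sum_{j=1}^na_jz_j+x^+-x^-=b,\qquad b=\sum_{j=1}^na_j+\varrho. \tag{15}$$

With $a_0=1$, we require

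$$0<2a_j<a_{j-1},\qquad 2^{-j}-a_j<\frac\eta{2n},\qquad0<\varrho<\frac{a_n}2. \tag{16}$$

Let $x^*$ be the point with $z_1=\dots=z_n=2$, $x^+=0$ and $x^-=\eta$. The next lemma rests on a dimension count. To cut off $x^*$, a system must reproduce the $n+1$ numbers $1,a_1,\dots,a_n$ almost exactly from only $n$ parameters.

**Lemma 10.** *There are rational data satisfying (16) for which $x^*\in M_{1,n}$.*

**Proof.** Choose real numbers $\bar a_1,\dots,\bar a_n$ that satisfy the first two conditions of (16), with $1,\bar a_1,\dots,\bar a_n$ linearly independent over $\mathbb Q$. Take a sequence of rational instances satisfying (16) with $a\to\bar a$ and $\varrho\to0$.

Suppose that $x^*\notin M_{1,n}$ for all of them. By Lemma 3, each instance has a one-row system with $n'\le n$ steps and $W(x^*)<\epsilon$. We pass to subsequences freely, and the constants in $O(\cdot)$ are uniform along the sequence. Write $y_1=ty+\sum_j\mu_jz_j+\mu_0$. Then $\beta=tb+\mu_0$, so $t\ne0$.

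*Step 1: normalization.* Suppose that $z_j$ has coefficient at least $\tau_l$ in $y_l$, where $l\ge2$. Subtract $\tau_lz_j$ from $y_l$, add $z_j$ to $y_{l-1}$, and add $g_{l-1}z_j$ to $s$. This preserves (4), $\phi$ and $v$, and hence the cut. So we may assume that all coefficients of $y_l$ are less than $\tau_l$ for $l\ge2$.

We may also assume that neither $x^+$ nor $x^-$ occurs in both $v$ and $s$, since cancelling a common part only decreases $W$. The coefficients of $x^+$ and $x^-$ in $v-s$ are $t$ and $-t$.

*Step 2: $t$ is bounded.* The coefficient of $x^-$ in $W$ is $|t|$ or $\kappa|t|$, and both are at least $\epsilon|t|$. Hence $|t|<1/\eta$, and we may take $t$ and $n'$ to be constant. As $t\sum_j\bar a_j$ is irrational, $\epsilon$ converges to a positive limit.

*Step 3: evaluation at a feasible point.* Let $q^0$ be the point with all $z_j=1$ and $x^\pm=0$. Let $q$ be the same point with $x^+=\varrho$. Since $2q^0\le x^*$, we have $W(q^0)<\epsilon/2$. Since $q\in X$, we have $W(q)\ge\epsilon$. It follows that $|t|\max\{1,\kappa\}\varrho\ge\epsilon/2$, so $1/\kappa=O(\varrho)$. Therefore, far enough along the sequence,

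$$v(q)\le\frac\epsilon{2\kappa}+|t|\varrho=O(\varrho),\qquad N_l(q)\le\frac\epsilon2+|t|\varrho\le\frac{2\epsilon}3\quad\text{for all }l.$$

By (5), $\phi_l(q)\ge T_l\epsilon/3>0$. Since $\phi_l(q)$ is an integer, it is at least 1. Thus, at $q$ and for $j=n'$, all terms on the right of (6) are nonnegative, and they sum to $v(q)=O(\varrho)$. In particular, $s(q)=O(\varrho)$.

*Step 4: discarding the late steps.* Let $h$ be the last index with $T_h\epsilon\le6$. We claim that $V_h(q)=O(\varrho)$. This is known if $h=n'$, so let $h<n'$.

For $l>h$ we have $\phi_l(q)>2$, and hence $\phi_l(q)-1\ge T_l\epsilon/6$. Since $g_lT_l=u_l-u_{l+1}$, identity (6) gives

$$v(q)\ge\frac\epsilon6\Big(\sum_{h<l<n'}g_lT_l+\alpha_{n'}T_{n'}\Big)=\frac\epsilon6\,u_{h+1}.$$

So $u_{h+1}=O(\varrho)$. The claim now follows from

$$\Big(\frac1{u_{h+1}}-1\Big)\sum_{l>h}\alpha_ly_l(q)\le N_{n'}(q)\le1 .$$

*Step 5: the dimension count.* All $z_j$ equal 1 at $q$, so their coefficients in $V_h$ and in $s$ are $O(\varrho)$. Comparing the coefficients of $z_j$ in (4), we obtain

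$$ta_j=\mu_j+\sum_{l=2}^hm_{jl}\alpha_l+O(\varrho),\qquad j=1,\dots,n,$$

with integers $0\le m_{jl}<\tau_l\le6/\epsilon$. As $\alpha_l\le1$, the integers $\mu_j$ are bounded too. We may therefore assume that $h$, $m_{jl}$ and $\mu_j$ are constant and that $\alpha_l\to\bar\alpha_l$.

In the limit, $1,\bar a_1,\dots,\bar a_n$ lie in the rational span of the $h\le n$ numbers $1,\bar\alpha_2,\dots,\bar\alpha_h$. This contradicts their independence. □

**Theorem 11.** *For every $n\ge1$, $\operatorname{gain}(M_{1,n+1},M_{\infty,n})=\infty$. This holds already for corner relaxations with one tableau row.*

**Proof.** Take the instance of Lemma 10. We show that $5\eta^{-1/2}x^*$ satisfies (13) for every pair of rows with at most $n$ steps.

For a pair that is not critical, this follows from Lemma 9(a). For a critical pair, $1+\chi<5/4$, so it suffices to prove $w(x^*)\ge\sqrt\eta/2$. If $R=1$, this follows from Lemma 9(b).

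Let $R\ge2$. Then $u^B\le1/2$, so $\ell_0\le2\ell_B\le2w$. Also $\ell_A\le w$. The form $\ell_0-\ell_A$ is the linear part of $\phi^A$, in which the coefficient of $x^-$ is a nonzero integer multiple of $T^A$. Hence $x^-$ has coefficient at least $T^A\ge R$ in $\ell_0$ or in $\ell_A$, and so $w(x^*)\ge R\eta/2$. Multiplying by the inequality of Lemma 9(b) gives $w(x^*)^2\ge\eta/4$.

By Corollary 6 with $p=2$, we conclude that $10\eta^{-1/2}x^*\in M_{\infty,n}$.

On the other hand, (15) is itself a system with $n+1$ steps, with parameters $(1,a_1,\dots,a_n)$ and $\tau_2=\dots=\tau_{n+1}=2$. Its cut (8) is

$$x^-+\sum_{j=1}^n(2^{-j}-a_j)z_j+\kappa x^+\ge1-b .$$

By (16), the right-hand side is at least $2^{-n-1}$. The left-hand side at $10\eta^{-1/2}x^*$ is at most $20\sqrt\eta$. Letting $\eta\to0$ completes the proof. □

Since $M_{k,n}$ decreases in both indices, Theorems 7, 8 and 11 together cover every comparison.

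**Corollary 12.** *Let $k,n,k',n'\in\{1,2,\dots,\infty\}$. Then $\operatorname{gain}(M_{k',n'},M_{k,n})$ is infinite if $n'>n$, or if $k=1$ and $k',n'\ge2$. In all other cases it is at most 2.* □

## 7. Comparison with rounds of split cuts

Theorem 11 might suggest that approximating the $n$-step cuts takes a number of rounds of split cuts that grows with $n$. We show that three rounds are enough.

**Lemma 13.** $13P^3\subseteq M_{1,\infty}$.

**Proof.** By Lemma 3, it suffices to prove that $W\ge\epsilon/13$ on $P^3$ for every one-row system. Let $h$ be the last index with $T_h\epsilon\le3/2$, and let $j\le h$. We derive three inequalities, one in each round.

*Round 1.* On $P^1$,

$$\phi_j\le1+2T_jV_j. \tag{17}$$

This is clear if $\phi_j\le1$. If $\phi_j\ge2$, then (5) gives $2T_jV_j\ge2\phi_j-3\ge\phi_j-1$.

*Round 2.* On $P^2$, for each $l<j$,

$$\phi_l\ge\phi_j-2T_jV_j. \tag{18}$$

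If $\phi_l\ge1$, this follows from (17). If $\phi_l\le0$, then $\phi_j\le(T_j/T_l)\phi_l\le\phi_l$.

*Round 3.* On $P^3$,

$$\frac{N_j}\epsilon+\frac{4V_j}{\rho_j}\ge1. \tag{19}$$

If $\phi_j\le0$, then $N_j\ge\epsilon$ by (5). If $\phi_j\ge1$, then (6) and (18) give

$$V_j\ge\rho_j-2T_jV_j\sum_{l<j}g_l\ge\rho_j-3V_j .$$

We now combine the inequalities (19). Put $\kappa_j=1/u_j-1$ for $j\le n$ and $\kappa_{n+1}=\kappa$. Then $0=\kappa_1\le\dots\le\kappa_{n+1}$ and $1/T_l-\alpha_l=\kappa_l\alpha_l$. Summation by parts gives

$$W=s+\sum_{j=1}^n(\kappa_{j+1}-\kappa_j)V_j,\qquad\Sigma:=\sum_{j=1}^h(\kappa_{j+1}-\kappa_j)\rho_j=e_h+\kappa_{h+1}\rho_h .$$

If $h=n$, then $\Sigma=\epsilon$ by (7). If $h<n$, then $\rho_h\ge(\tau_{h+1}-1)\alpha_{h+1}$, and so

$$\Sigma\ge e_{h+1}\ge\epsilon-1/T_{h+1}\ge\epsilon/3 .$$

Let $x\in P^3$, and suppose that $\omega=W(x)/\epsilon$ is less than 1. Since $N_j\le W$, inequality (19) gives $V_j(x)\ge(1-\omega)\rho_j/4$ for $j\le h$. Hence

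$$\omega\epsilon\ge(1-\omega)\Sigma/4\ge(1-\omega)\epsilon/12,$$

that is, $\omega\ge1/13$. □

**Theorem 14.** $\operatorname{gain}(M_{\infty,\infty},P^3)\le130$.

**Proof.** Let $x\in P^3$. Then $13x\in M_{1,\infty}$ by Lemma 13. The point $65x$ satisfies (13) for noncritical pairs by Lemma 9(a), and for critical pairs by Lemma 9(c). Corollary 6 with $p=2$ gives $130x\in M_{\infty,\infty}$. □

The number of rounds cannot be reduced. The last step of the following proof is a pyramid argument of the kind used by Cook et al. [13].

**Theorem 15.** $\operatorname{gain}(M_{1,3},P^2)=\infty$.

**Proof.** Let $r\ge16$ be a multiple of 4, and put $g=1/r$ and $\tau=4r$. Rational numbers $h\in[g/4,g/2]$ and $\varrho\in(0,1/2)$ will be chosen below. Consider the corner relaxation

$$y_1+\alpha_2y_2+\alpha_3y_3-s=\beta,$$

with $y_1$ basic, $y_2,y_3\in\mathbb Z_+$ and $s\in\mathbb R_+$, where

$$\alpha_3=\frac1{2(\tau+g)+h},\qquad\alpha_2=(\tau+g)\alpha_3,\qquad\beta=\alpha_2+(\tau-1+\varrho)\alpha_3 .$$

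This is a system with $v=0$, $\tau_2=2$, $\tau_3=\tau$, $g_1=h\alpha_3$, $g_2=g\alpha_3$ and $\rho_3=\varrho\alpha_3$.

Use the coordinates $\xi_j=1-\phi_j$, $j=1,2,3$. The integer forms are exactly the affine functions of $\xi$ with integer coefficients. By (6), $P^0=U\cap\{L\ge\varrho\}$, where

$$U=\{\xi:\ 2\xi_1-\xi_2\le1,\ \ \tau\xi_2-\xi_3\le\tau-1\},\qquad L(\xi)=h\xi_1+g\xi_2+\xi_3 .$$

We have $\epsilon=(1+g+h-\varrho)\alpha_3$, so $T\epsilon\le1+g+h$. By (5), for $0\le\xi_3\le1$,

$$\frac W\epsilon=1-\frac{1-\xi_3}{T\epsilon}\le\xi_3+g+h. \tag{20}$$

*Step 1: the point $p=(0,\mu,0)$ lies in $P^1$.* We choose $\mu\in(0,1/4]$ small, depending only on $r$. Then we choose $h$, and finally we choose $\varrho\le g\mu/2$ small.

Only integer vectors $\pi$ with $\pi p\notin\mathbb Z$ matter, and we may assume $\pi_2\ge1$. The set $P^0$ contains a ball around $p$ whose radius does not depend on $h$ or $\varrho$. So only a finite set $\Pi$ of vectors, independent of $h$ and $\varrho$, can define a split that removes $p$. Choose $h$ so that $(h,g,1)$ is parallel to no vector of $\Pi$.

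For each $\pi\in\Pi$, we write $p$ as a convex combination of two points of $U\cap\{L>0\}$ that lie outside the open split containing $p$. For small $\varrho$, all these points belong to $P^0$.

Suppose first that $\pi_2\ge2$, and let $j=\lfloor\pi_2\mu\rfloor$. The points $(0,j/\pi_2,0)$ and $(0,(j+1)/\pi_2,0)$ have second coordinate in $[0,1/2]$, so they lie in the interior of $U$. If $j\ge1$, both have $L>0$. If $j=0$, move the first point slightly within the plane $\pi\xi=0$ so that $L$ becomes positive. This is possible by the choice of $h$. Then move the second point slightly within the plane $\pi\xi=1$ so that $p$ stays between them.

Now suppose that $\pi_2=1$. With $\zeta=g/2=2/\tau$, put

$$\xi^1=\begin{cases}(\zeta\operatorname{sign}\pi_1,\ 1-\zeta,\ 0)&\text{if }\pi_1\ne0,\\ (-(1+\zeta)/h,\ 1,\ 1)&\text{if }\pi_1=0,\ \pi_3\ge0,\\ (0,\ 1-\zeta,\ -\zeta)&\text{if }\pi_1=0,\ \pi_3<0.\end{cases}$$

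In each case $\xi^1\in U$, $\pi\xi^1\ge1$ and $0<L(\xi^1)<g$. Let

$$\xi^0=\frac\mu{1-\mu}\big((0,1,0)-\xi^1\big).$$

Then $p=\mu\xi^1+(1-\mu)\xi^0$, $\pi\xi^0\le0$ and $L(\xi^0)>0$. The norm of $\xi^1$ is bounded in terms of $r$, and the origin is interior to $U$. So $\xi^0\in U$ for small $\mu$. This proves that $p\in P^1$.

*Step 2: a point of $P^2$.* The square

$$Z=[-r/2,-r/4]\times[-r/4,0]\times\{1\}$$

lies in $U\cap\{L\ge1/2\}$ and has integer vertices. Hence $P^1$ contains the pyramid $conv(\{p\}\cup Z)$. Let $o$ be the center of $Z$, and put

$$\xi^*=(1-8/r)\,p+(8/r)\,o .$$

The section of the pyramid at height $\xi_3=8/r$ is a square of side 2 centered at $\xi^*$. So no split with $(\pi_1,\pi_2)\ne(0,0)$ removes $\xi^*$. If $\pi_1=\pi_2=0$, then $\pi p$ and $\pi o$ are integers, and again $\xi^*$ survives. Thus $\xi^*\in P^2$.

By (20), $W\le10\epsilon/r$ at this point. The gain is therefore at least $r/10$. □

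## 8. Concluding remarks

On corner relaxations, the two parameters of the mixed $n$-step MIR inequalities behave very differently. Two rows always deliver at least half of what any number of rows can deliver, while every further step can improve the bound by an unbounded factor. Three rounds of split cuts recover a fixed fraction of the strength of the whole family, and three is the least number of rounds for which this holds.

These ratios concern base rows that are tight at the LP vertex. They do not cover bounds on the basic variables, or base inequalities that are slack at the vertex. Two constants remain open. For $n,k\ge2$ we have located the gain from additional rows only between $1+1/k$ and $1+1/(k-1)$. We have also made no attempt to optimize the constant 130.

## Appendix

**Proof of Lemma 2.** By (1), $g_j\ge0$ and $\rho_j=(\tau_{j+1}-1)\alpha_{j+1}+\rho_{j+1}$. Hence $u_j-u_{j+1}=g_jT_j\ge0$ and $1/T_l-\alpha_l=(1-u_l)/T_l\ge0$. This gives the claims on $u_j$, $V_j$ and $N_j$, as well as $e_j\ge0$.

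Next, $g_j=(\alpha_j-\rho_j)-(\alpha_{j+1}-\rho_{j+1})$ and $\alpha_1-\rho_1=\epsilon$. This gives the bounds on $g_j$ and on their sum.

The telescoping sums

$$\sum_{l=2}^j\frac{\tau_l-1}{T_l}=1-\frac1{T_j},\qquad\sum_{l=2}^j(\tau_l-1)\alpha_l=\beta-\rho_j$$

give (7). Together with $\alpha_l\ge\alpha_nT/T_l$, they also give $\beta-\rho_n\ge(T-1)\alpha_n$.

For $j=1$, both (5) and (6) restate (4). Identity (5) follows by induction from $\phi_j/T_j=\phi_{j-1}/T_{j-1}-y_j/T_j$. Identity (6) follows by induction from

$$V_{j+1}=V_j-\tau_{j+1}\alpha_{j+1}(\phi_j-1)+\alpha_{j+1}(\phi_{j+1}-1)-(\tau_{j+1}-1)\alpha_{j+1}.\qquad\square$$

**Proof of Lemma 3.** We follow the recursive derivation in [4]. Consider a one-row system with $n'\le n$ steps, and put

$$\sigma_j=V_j-\rho_j-\alpha_j(\phi_j-1).$$

Its type II inequality is $\sigma_{n'}\ge0$. The first $j$ steps form a system with $V_j$ in place of $v$. The type I inequality of that system is

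$$\sigma_j+(\alpha_j-\rho_j)(\phi_j-1)\ge0 .$$

By (6), $\sigma_1=s\ge0$ and $\sigma_{j+1}=\sigma_j+g_j(\phi_j-1)$. Since $0\le g_j<\alpha_j-\rho_j$, the inequality $\sigma_{j+1}\ge0$ is a convex combination of $\sigma_j\ge0$ and this type I inequality. The lemma follows by induction. □

**Proof of Lemma 4.** We may assume that $J$ is $\{0,\dots,k\}$ or $\{1,\dots,k\}$. In the first case,

$$\sum_i\gamma_i^JS_i=\frac v{\alpha_n}-\sum_{i\ge1}\gamma_i^J\phi^i+\sum_{i\ge1}\gamma_i^J(1-\theta_i).$$

Since $1-\theta_i=\gamma^J_0+\sum_{i'>i}\gamma^J_{i'}$, the last sum is $G(J)$. So (10) is (2) divided by $\alpha_n$.

In the second case, $\gamma_1^J=\theta_1+1-\theta_k$ and

$$\sum_i\gamma_i^JS_i=\frac v{\alpha_n}-\sum_i\gamma_i^J\phi^i+(1-\theta_k)+\sum_i\gamma_i^J(\theta_k-\theta_i).$$

The last sum is again $G(J)$. So (10) is (3) divided by $\alpha_n$. □
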